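# The Cost of Replacing Truncation by Fixed Preprocessing under Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated neuron resists an adversary who changes $k$ of its $d$ inputs by discarding the extreme terms of its inner product. The discarded terms depend on the weights, so a layer of such neurons is not a matrix product. We ask whether the same guarantee can be obtained by preprocessing the input with an arbitrary weight-independent map and then applying a linear neuron. For $1\le k=d^{o(1)}$, we prove that $d^{(k+1)(1-o(1))}$ features are necessary and sufficient to reproduce the decisions that truncation certifies. Allowing errors does not remove the obstacle. We construct non-Gaussian tasks on which one truncated neuron has zero robust error at budget $\lfloor d^{2/3}\rfloor$. On average over these tasks, the best linear classifier on any polynomial number of fixed features has robust error at least $1/2-o(1)$ already at budget $d^{1/3+o(1)}$. Finally, when $k/d$ is at most a small constant, reproducing the numerical guarantee of truncation on binary weights and inputs takes $\exp(\widetilde\Theta(\sqrt{dk}))$ features.

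## 1 Introduction

Neural networks can be fooled by changing a few input coordinates [5]. The weakness is present in a single neuron, since one unbounded coordinate can move an inner product by any amount. Beliaev, Delgosha, Hassani and Pedarsani [1], building on [2], address this by truncating every inner product in the first layer. They prove that a single truncated neuron is asymptotically optimal for Gaussian mixtures with diagonal covariance. Later work treats other noise distributions [3] and generalization [4].

Each truncated neuron selects its own coordinates to discard, which rules out ordinary batched matrix multiplication. In the implementation of [1], this raises the time per epoch from about $0.5$ to about $30$ seconds. For convolutional networks, the authors instead apply truncation as a separate step ahead of the first layer. The overhead is then much smaller, but they describe this design as heuristic.

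In this paper we determine how far the second approach can go. We allow any *front end* $\psi:\mathbb R^d\to\mathbb R^r$, however expensive to compute, provided that it does not depend on the weights. Each neuron may then apply any linear functional to $\psi(x)$. Without an adversary, $r=d$ suffices. With an adversary, we prove the following.

- For fixed $k$, the least $r$ that preserves the decisions certified by truncation is $d^{k+1}$, up to logarithmic factors (Theorem 1). The budget $k=10$ used in [1] corresponds to exponent $11$.
- For each $0<\alpha\le 2/3$, there are tasks on which truncation makes no errors at budget $\lfloor d^\alpha\rfloor$. On average over them, a front end with polynomially many features has vanishing advantage over a constant guess at budget $d^{\alpha/2+o(1)}$ (Theorem 2). Thus the loss appears in the budget exponent, which is the measure of optimality in [1].
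- Preserving the error bound on the neuron's value takes $\exp(\widetilde\Theta(\sqrt{dk}))$ features on binary weights and inputs, when $k/d$ is small (Theorem 3).

These results concern one linear layer after the front end. They are not lower bounds on running time or on deep networks.

Two lines of work are closest to ours. Nakkiran [6] gives tasks where robust classification is more complex than standard classification. One of his examples is repaired by rounding the input, and in the other every robust classifier needs exponential time. In our examples the robust classifier is a single neuron, and the preprocessing is computationally unbounded but fixed across tasks.

The second line is the study of sign-rank, the dimension needed to represent a class by halfspaces. Razborov and Sherstov [8] prove exponential bounds for DNF formulas, and Chattopadhyay and Mande [7] do so for decision lists of equalities. Such bounds need not survive errors. Kamath, Montasser and Srebro [9] show that the class of [7] has polynomial dimension once a constant error is allowed; see also [10]. Our target is an ordinary halfspace, with correctness required only near points of large margin. We obtain the sharp exponent in the exact case, and a superpolynomial bound for robust error close to $1/2$.

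Several of our tools are borrowed. The alternating weights and the level-by-level growth argument come from Beigel's analysis of ODD-MAX-BIT [13] and its two-party version [14]. We use Forster's isotropic position [11, 12] together with polynomial approximation, as in [8, 15]. Extending a noise parameter to the complex plane is familiar from population recovery [19], and turning rare errors into attacks by concentration follows [16]. Theorem 3 adapts the trace norm method of Razborov [17] and its use with prescribed zeros in [18]. The main additional idea is a random choice of input correlations that makes the logarithm of the classifier's mean score a submartingale. Every correct change of sign increases its drift, and the total drift is logarithmic in $r$ and the number of levels.

## 2 Problem Setup

We use the notation of [1], and $\log$ denotes the natural logarithm. An adversary with budget $k$ may replace $x\in\mathbb R^d$ by any point of $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$. For labels $y\in\{\pm1\}$, the robust error of a classifier $\mathcal C$ is
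$$\mathcal L_{\mathcal D}(\mathcal C,k)=\mathbb P_{(x,y)\sim\mathcal D}\big(\exists x'\in\mathcal B_0(x,k):\ \mathcal C(x')\ne y\big).$$
Let $w\odot x$ be the entrywise product. The truncated inner product $\langle w,x\rangle_k$ is the sum of its entries without the $k$ largest and the $k$ smallest. We write $\mathcal C^{(k)}_w(x)=\operatorname{sgn}\langle w,x\rangle_k$. The optimality proof in [1] controls truncation through the following bound.

**Lemma 1** (Lemma 1 in [2], Lemma 2 in [1]). *If $\|x-x'\|_0\le k<d/2$, then*
$$|\langle w,x'\rangle_k-\langle w,x\rangle|\le 8k\,\|w\odot x\|_\infty .$$

We say that $(x,y)$ is *$\Gamma$-certified* by $w$ if $y\langle w,x\rangle>\Gamma\|w\odot x\|_\infty$. By Lemma 1, $\mathcal C_w^{(k)}$ is correct on all of $\mathcal B_0(x,k)$ when $(x,y)$ is $8k$-certified.

A front end is any map $\psi:\mathbb R^d\to\mathbb R^r$ with $r\ge1$. It defines the classifiers $\mathcal C^\psi_\theta(x)=\operatorname{sgn}\langle\theta,\psi(x)\rangle$, where a zero score counts as an error. A bias can be included as a constant feature. We consider two ways of matching Lemma 1.

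**Decisions.** Let $r_{\rm dec}(d,k,\Gamma)$ be the least $r$ for which some front end has the following property. For every $w\in\mathbb R^d$ there is $\theta\in\mathbb R^r$ such that $y\langle\theta,\psi(x')\rangle>0$ whenever $(x,y)$ is $\Gamma$-certified by $w$ and $x'\in\mathcal B_0(x,k)$.

**Values.** Let $r_{\rm val}(d,k,\Gamma)$ be the least $r$ for which some front end has the following property. For every $w\in\{0,1\}^d$ there is $\theta\in\mathbb R^r$ such that
$$|\langle\theta,\psi(x')\rangle-\langle w,x\rangle|\le\Gamma\|w\odot x\|_\infty\tag{1}$$
for all $x,x'\in\{0,1\}^d$ with $\|x-x'\|_0\le k$.

Truncation corresponds to $\Gamma=8k$, and a larger $\Gamma$ weakens both requirements.

## 3 The Proposed Construction

In this section we build weights with many levels of magnitude and alternating signs. The label of a clean input is determined by the highest level that it activates. The adversary can activate a few coordinates at higher levels, and a robust classifier has to ignore them.

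### 3.1 Inputs and Weights

Fix positive integers $m$ and $s$ with $n:=ms\le d/3$, and put $q=\lfloor d/n\rfloor-1$. Then $q\ge2$, $q\ge d/(3n)$ and $nq+s\le d$. Let $\Omega=[q]^n$, and divide the $n$ positions into *levels* $1,\dots,m$ of $s$ positions each.

We encode a *word* $b\in\Omega$ as $x(b)\in\{0,1\}^d$. There is one coordinate for each pair of a position and a symbol, and among these exactly the coordinates $(i,b_i)$ equal $1$. Another $s$ coordinates, which form level $0$, always equal $1$. All remaining coordinates are $0$.

A *key* $a\in\Omega$ defines a weight vector $w_a$. It equals $(-1)^j(s+1)^j$ at $(i,a_i)$ for each position $i$ of level $j$. It equals $1$ on level $0$ and vanishes elsewhere.

Call a position $i$ a *match* if $a_i=b_i$. Let $N_j$ be the number of matches in level $j$, with $N_0=s$, and let $N_{>j}$ be the number in higher levels. We obtain $x_j(a,b)$ from $x(b)$ by setting the $N_{>j}$ coordinates of those higher matches to zero.

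The levels below $j$ contribute at most $s\sum_{i<j}(s+1)^i=(s+1)^j-1$ in absolute value to $\langle w_a,x_j(a,b)\rangle$. Hence, for a positive integer $\Gamma$,
$$N_j>\Gamma\quad\Longrightarrow\quad\big(x_j(a,b),(-1)^j\big)\text{ is }\Gamma\text{-certified by }w_a.\tag{2}$$

### 3.2 Correlated Words

For $z\in\mathbb C^m$, define
$$\pi_{a,z}(b)=\prod_{j=1}^m\ \prod_{i\text{ in level }j}\Big(z_j\mathbf 1[b_i=a_i]+\frac{1-z_j}{q}\Big).\tag{3}$$
For $z\in[0,1]^m$ this is a probability distribution. Each symbol of level $j$ is copied from the key with probability $z_j$ and is otherwise uniform.

We choose the correlations $z_j$ using a conformal map. The function $\kappa(\zeta)=4\zeta/(1+\zeta)^2$ maps the open unit disc conformally onto $\mathbb C\setminus[1,\infty)$. For a parameter $0<\lambda<1$, set
$$h(\zeta)=\kappa^{-1}(\lambda\kappa(\zeta)),\qquad\delta=h(1/2).$$
Then $h$ maps the disc conformally onto the disc with the slit $[\kappa^{-1}(\lambda),1)$ removed. It extends continuously to the closed disc by Carathéodory's theorem. Let $\xi=h(\zeta)$ with $\zeta$ uniform on the unit circle. Lemma 4 in Appendix A shows that
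$$\delta\ge2\lambda/9,\qquad\mathbb P\big(\xi\notin[\delta,1)\big)\le\sqrt\lambda.\tag{4}$$

A *profile of depth* $j\ge1$ is a vector $\rho\in[0,1]^m$ with $\rho_j\ge\delta$ and $\rho_i=0$ for $i>j$. The zero vector is the profile of depth $0$. If $s\delta\ge2\Gamma$ and $b\sim\pi_{a,\rho}$ for a profile of depth $j$, then
$$\mathbb P(N_j\le\Gamma)\le e^{-s\delta/8},\qquad N_{>j}\sim\operatorname{Bin}\big((m-j)s,\,1/q\big),\tag{5}$$
where the first statement is the Chernoff bound.

### 3.3 The Classification Tasks

Given integers $K\ge m\ge2$ and $d\ge216Km^5$, take
$$\Gamma=8K,\qquad\lambda=m^{-4},\qquad s=72Km^4,$$
so that $n\le d/3$ and $s\delta\ge2\Gamma$. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, and let $R_j$ be the event that $\xi_1,\dots,\xi_j\in[\delta,1)$. By (4), $\mathbb P(R_m)\ge1-1/m$. With $e_j$ denoting the standard basis vectors, put
$$\sigma_j=(\xi_1,\dots,\xi_j,0,\dots,0),\qquad\sigma_j'=\sigma_j+\delta e_{j+1}.$$
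On $R_j$, these are profiles of depths $j$ and $j+1$. For each key $a$, we sample from the distribution $\mathcal D_a$ as follows.

1. Draw $\xi_1,\dots,\xi_m$ conditioned on $R_m$.
2. Choose $\rho$ uniformly from the list $\sigma_0,\sigma_0',\dots,\sigma_{m-1},\sigma_{m-1}'$, and let $j$ be its depth.
3. Draw $b\sim\pi_{a,\rho}$ conditioned on $N_j>8K$, and output $(x_j(a,b),(-1)^j)$.

The two labels are equally likely, so a constant classifier has robust error $1/2$.

## 4 Theoretical Framework

### 4.1 The Dimension Needed for Certified Decisions

We first ask the front end to preserve every certified decision. The following theorem is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all integers $1\le k<d/2$ and $\Gamma\ge8k$, with $\Lambda=(k+1)\log d$,*
$$\left(\frac{c\,d}{(\Gamma+\Lambda)^2\Lambda^6}\right)^{k+1}\le r_{\rm dec}(d,k,\Gamma)\le(k+1)\binom d{k+1}.$$
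*The lower bound holds even if clean and perturbed inputs are binary. In particular, if $\Gamma=d^{o(1)}$, then $r_{\rm dec}(d,k,\Gamma)=d^{(k+1)(1-o(1))}$.*

In this range, each coordinate given to the adversary multiplies the dimension by $d^{1-o(1)}$. Relaxing the constant $8k$ by a subpolynomial factor does not help. For larger budgets we still obtain a superpolynomial bound.

**Corollary 1.** *Fix $\gamma>0$. If $k\to\infty$ and $k\le d^{1-\gamma}$, then $r_{\rm dec}(d,k,8k)=d^{\omega(1)}$.*

*Proof.* Fix $k_0$ and let $t=\lfloor k/k_0\rfloor$, so that $t\ge k/(2k_0)$ for large $k$. Repeat every coordinate $t$ times and pad with zeros. This turns $16k_0$-certified points into $8k$-certified points, and $k_0$ changes into at most $k$ changes. Therefore
$$r_{\rm dec}(d,k,8k)\ge r_{\rm dec}(\lfloor d/t\rfloor,k_0,16k_0)\ge d^{\gamma(k_0+1)-o(1)}.$$
Since $k_0$ is arbitrary, the claim follows. ∎

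### 4.2 A Gap in the Budget Exponent

Theorem 1 leaves open the possibility of a small front end that errs only rarely. The next theorem, proved in Appendix B, rules this out for the tasks of Section 3.3.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following hold for all integers $K\ge m\ge2$ and $d\ge216Km^5$.*

1. *For every key $a$, we have $\mathcal L_{\mathcal D_a}(\mathcal C^{(K)}_{w_a},K)=0$.*
2. *For every front end $\psi:\mathbb R^d\to\mathbb R^r$, every budget $k\ge c_0\big(m^4\sqrt K+m^{11}K^2/d\big)$, and a uniformly random key $a$,*
$$\mathbb E_a\Big[\inf_{\theta\in\mathbb R^r}\mathcal L_{\mathcal D_a}(\mathcal C^\psi_\theta,k)\Big]\ge\frac12-\frac{\log_2(rm)+4}{m}.$$

The vector $\theta$ is optimized with full knowledge of the task, so the bound applies after any adversarial training of the linear layer. By averaging, it also applies to random front ends that are independent of $a$. Taking $K=\lfloor d^\alpha\rfloor$ and $m=\lceil\log^2(rd)\rceil$ gives the following.

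**Corollary 2.** *Fix $0<\alpha\le2/3$, and suppose $\log r\le d^{o(1)}$. There is a finite family of distributions on $\{0,1\}^d\times\{\pm1\}$, each of which admits a truncated linear classifier with zero robust error at budget $\lfloor d^\alpha\rfloor$. For every front end with $r$ features, the best linear classifier has robust error at least $1/2-o(1)$ at budget $d^{\alpha/2+o(1)}$, on average over the family.*

We can also compare the two designs at equal budgets. Take $k=K=\lfloor\sqrt d\rfloor$ and $m=\lfloor d^{1/23}\rfloor$. Then any fixed average error below $1/2$ requires $\exp(\Omega(d^{1/23}))$ features.

### 4.3 The Dimension Needed for Values

A hidden neuron passes on a number, so we next consider the numerical bound itself. The proof is in Appendix C.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that, for all integers $k\ge1$ and $8k\le\Gamma\le cd$,*
$$\exp\big(c\,k\sqrt{d/\Gamma}\big)\le r_{\rm val}(d,k,\Gamma)\le\exp\big(c'k\sqrt{d/\Gamma}\,\log^2d\big).$$

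For $\Gamma=8k$, the exponent is $\sqrt{dk}$ up to logarithmic factors. At $k=1$, about $d^2$ features preserve the decisions, whereas the values need $\exp(\Omega(\sqrt d))$. The lower bound carries over to real weights and inputs, since these include the binary ones.

### 4.4 Scope of the Results

The expensive feature of Lemma 1 is that its error scales with $\|w\odot x\|_\infty$, which depends jointly on the weights and the clean input. On binary data, for example, the ordinary inner product already has additive error at most $k$. Similarly, in the Gaussian model of [1] with known standard deviations, one can clip each coordinate at $1+\sqrt{2\log d}$ standard deviations and recover the estimate used there. Our tasks therefore exhibit an advantage of truncation that this Gaussian analysis does not detect. They use sparse inputs, and the weights in Theorems 1 and 2 have $O(m\log d)$ bits.

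The linearity of the last step also matters. The remark in Appendix A shows that $2k+1$ ordinary inner products, followed by a nonlinear computation at each neuron, achieve the bound of Lemma 1 in exact arithmetic. We do not know whether the exponent $\alpha/2$ in Corollary 2 can be lowered.

## Appendix A: Proof of Theorem 1

We begin with three lemmas, whose proofs close this appendix. For $\varphi:\Omega\to\mathbb R^r$, write
$$T_z\varphi(a)=\sum_b\pi_{a,z}(b)\varphi(b).$$
This is a polynomial in $z$ with real coefficients. We extend inner products bilinearly to complex vectors.

**Lemma 2.** *If $|z_j|\le1$ for all $j$, then the matrix $T_z=(\pi_{a,z}(b))_{a,b}$ has operator norm at most $1$. In particular, if $\|\varphi(b)\|_2\le1$ for all $b$, then $\mathbb E_a\|T_z\varphi(a)\|_2\le1$ for uniform $a$.*

The next lemma is a form of the theorem of Forster [11] and Barthe [12].

**Lemma 3.** *Fix vectors $\theta_a,v_b\in\mathbb R^r$ for $a,b\in\Omega$. For every distribution $\pi$ on $\Omega$ with $0<\pi(b)<1/r$ for all $b$, there are vectors $\vartheta_a,\varphi(b)\in\mathbb R^r$ of norm at most $1$, depending measurably on $\pi$, such that:*

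1. *$\langle\vartheta_a,\varphi(b)\rangle$ has the sign of $\langle\theta_a,v_b\rangle$ whenever the latter is nonzero;*
2. *$\mathbb E_{b\sim\pi}|\langle\vartheta_a,\varphi(b)\rangle|\ge1/(2r)$ whenever $\theta_a\ne0$.*

**Lemma 4.** *The bounds (4) hold. Moreover, every complex polynomial $g$ satisfies*
$$\mathbb E\log|g(\xi)|\ge\log|g(0)|+(\log2)\,\mathbf 1\big[g\text{ has a root in }(0,\delta]\big].$$

Given a front end $\psi$ and vectors $\theta_a$, we always apply Lemma 3 with $v_b=\psi(x(b))$. For $0<\eta<1$, call a profile $\rho$ of depth $j$ *good for $a$* if
$$\mathbb P_{b\sim\pi_{a,\rho}}\big((-1)^j\langle\theta_a,v_b\rangle\le0\big)\le\eta.$$
The scores $\langle\vartheta_a,\varphi(b)\rangle$ lie in $[-1,1]$. Therefore a good profile satisfies
$$(-1)^j\langle\vartheta_a,T_\rho\varphi(a)\rangle\ge\begin{cases}-\eta&\text{for any admissible }\pi\text{ in Lemma 3},\\[2pt] \dfrac1{2r}-2\eta&\text{if }\pi=\pi_{a,\rho}.\end{cases}\tag{6}$$

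*Proof of Theorem 1, lower bound.* Use the construction of Sections 3.1 and 3.2 with
$$m=\lceil3\Lambda\rceil,\qquad\lambda=(20\Lambda)^{-2},\qquad s=\lceil36(\Gamma+\Lambda)/\lambda\rceil.$$
Then $s\delta\ge8(\Gamma+\Lambda)$ and $n=O((\Gamma+\Lambda)\Lambda^3)$. If $d<3n$, the claimed lower bound is at most $1$ for small $c$, so assume $d\ge3n$. Put $\eta=2(n/q)^{k+1}$. Since $q\le d$, we have $\eta\ge2e^{-\Lambda}$. It suffices to show that $r=r_{\rm dec}(d,k,\Gamma)$ exceeds $1/(24\eta)$, because
$$\frac1{24\eta}\ge\frac1{48}\Big(\frac d{3n^2}\Big)^{k+1}.$$

Suppose instead that $r\le1/(24\eta)$, so in particular $\eta<1$. Take a front end of dimension $r$ as in the definition of $r_{\rm dec}$, and let $\theta_a$ correspond to $w_a$.

Consider a profile of depth $j$. By (5) and a union bound, the event that $N_j>\Gamma$ and $N_{>j}\le k$ fails with probability at most
$$e^{-\Lambda}+\binom n{k+1}q^{-(k+1)}\le\eta.$$
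When the event holds, (2) shows that $x(b)$ is within distance $k$ of a certified point with label $(-1)^j$. Thus every profile is good for every key.

Apply Lemma 3 with the uniform distribution, which equals $\pi_{a,0}$ for all $a$. This is allowed because $r<q^{k+1}\le q^n$. Define the real polynomial
$$f(z)=\mathbb E_a\langle\vartheta_a,T_z\varphi(a)\rangle.$$
By Lemma 2, $|f(z)|\le1$ whenever all $|z_j|\le1$. By (6), we have $f(0)\ge10\eta$, and $(-1)^jf(\rho)\ge-\eta$ for every profile $\rho$ of depth $j$.

We claim that if a profile $\rho$ of depth $j<m$ has $v:=(-1)^jf(\rho)\ge10\eta$, then some profile $\rho'$ of depth $j+1$ has $(-1)^{j+1}f(\rho')\ge1.5v$. To see this, let
$$g(t)=(-1)^jf(\rho+te_{j+1})-\eta.$$
Then $g(0)\ge0.9v\ge e^{-\Lambda}$, $g\le0$ on $[\delta,1]$, and $|g|\le2$ on the closed unit disc. In particular, $g$ has a root in $(0,\delta]$. Put $V=\max_{[\delta,1]}|g|$ and $p=\mathbb P(\xi\notin[\delta,1))\le1/(20\Lambda)$. Lemma 4 gives
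$$\log g(0)+\log2\le(1-p)\log V+p\log2.$$
Since $p/(1-p)\le1/(10\Lambda)$, it follows that
$$V\ge2g(0)^{1/(1-p)}\ge2e^{-1/10}g(0)\ge1.62\,v.$$
Choose $t\in[\delta,1]$ with $g(t)=-V$ and set $\rho'=\rho+te_{j+1}$. Then $(-1)^{j+1}f(\rho')=V-\eta\ge1.5v$, as claimed.

Starting at the zero profile and applying the claim $m$ times, we reach a profile with
$$|f|\ge10\eta\,(1.5)^m\ge10\eta\,e^\Lambda>1.$$
This is a contradiction. All inputs used in the argument were binary. ∎

*Proof of Theorem 1, upper bound.* Let $p=1+\lceil\log_2d\rceil$, $u=w\odot x$, $u'=w\odot x'$ and $\tau=\|u\|_\infty$. For $S\subseteq[d]$ of size $k$, put $\omega(S)=\prod_{j\in S}|u'_j|^p$, and define
$$W=\sum_{|S|=k}\omega(S),\qquad P=\sum_{|S|=k}\omega(S)\sum_{i\notin S}u'_i.$$
For fixed $w$, the quantity $P$ is linear in the features $x'_i\prod_{j\in S}|x'_j|^p$ with $i\notin S$. There are $(k+1)\binom d{k+1}$ such features, and they do not depend on $w$.

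If $(x,y)$ is $\Gamma$-certified, then $u$ has more than $8k$ nonzero entries. Hence $W>0$ for every $x'\in\mathcal B_0(x,k)$, and it suffices to prove that
$$|P/W-\langle w,x\rangle|\le4k\tau\qquad\text{whenever }W>0.\tag{7}$$

Draw $S$ with probability $\omega(S)/W$. Let $B$ be a set of exactly $k$ coordinates that contains all the changed ones. Then
$$P/W-\langle w,x\rangle=\sum_{i\in B}u'_i\,\mathbb P(i\notin S)-\mathbb E\sum_{i\in S\cup B}u_i.$$
The last term is at most $2k\tau$ in absolute value. It remains to show that $|u_i'|\,\mathbb P(i\notin S)\le2\tau$ for each $i\in B$, and we may assume $|u'_i|>2\tau$.

Every $S$ that misses $i$ contains some $j\notin B$. Replacing $j$ by $i$ gives a set $S'$ with
$$|u'_i|\,\omega(S)=|u_j|\Big(\frac{|u_j|}{|u'_i|}\Big)^{p-1}\omega(S')\le\frac\tau d\,\omega(S').$$
Each $S'$ arises from at most $d$ sets $S$. Summing gives $|u_i'|\,\mathbb P(i\notin S)\le\tau$, which proves (7). ∎

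**Remark.** Let $E_t$ be the elementary symmetric polynomial of degree $t$ in the numbers $|u_i'|^p$. Then
$$W=E_k,\qquad P=\sum_{t=0}^k(-1)^tE_{k-t}\sum_iu_i'|u_i'|^{pt}.$$
By Newton's identities, $P$ and $W$ are determined by the sums $\sum_i u_i'|u_i'|^{pt}$ for $0\le t\le k$ and $\sum_i|u_i'|^{pt}$ for $1\le t\le k$. These are $2k+1$ ordinary inner products of entrywise transforms of $w$ and $x'$. If $W=0$, then $u$ has fewer than $2k$ nonzero entries, and the output $0$ also has error at most $4k\tau$.

We now prove the three lemmas.

*Proof of Lemma 2.* Let $\Pi$ be the orthogonal projection of $\mathbb C^q$ onto the constant vectors. The matrix $T_z$ is a tensor product of matrices $\Pi+z_j(I-\Pi)$, each of norm $1$. Applying this to each component of $\varphi$ gives $\mathbb E_a\|T_z\varphi(a)\|_2^2\le1$. The second statement follows by the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 3.* First perturb the $v_b$, independently of $\pi$, so that any $r$ of them are linearly independent and all nonzero signs of $\langle\theta_a,v_b\rangle$ are preserved. On real matrices of determinant $1$, consider
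$$H(A)=\sum_b\pi(b)\log\|Av_b\|_2.$$

The vector $r\pi$ lies in the relative interior of the polytope $\{t\in[0,1]^\Omega:\sum_bt_b=r\}$, whose vertices are the indicators of the $r$-element sets $S$. Hence $rH$ is a combination, with all coefficients positive, of the functions $H_S(A)=\sum_{b\in S}\log\|Av_b\|_2$. By Hadamard's inequality,
$$H_S(A)\ge\log|\det(v_b)_{b\in S}|>-\infty.$$
So on a sublevel set of $H$, every $H_S$ is bounded above and below. Since $|\Omega|>r$, the indicators span $\mathbb R^\Omega$. Thus every $\|Av_b\|_2$ is bounded on that set, and so is $A$. It follows that $H$ attains its minimum.

Put $\varphi(b)=Av_b/\|Av_b\|_2$. At a minimizer, differentiating $H(e^{tX}A)$ for traceless symmetric $X$ shows that $\sum_b\pi(b)\varphi(b)\varphi(b)^{\mathsf T}=I/r$. By continuity, there is an invertible rational matrix for which this sum is at least $I/(2r)$. Take $A$ to be the first such matrix in a fixed enumeration, which is a measurable choice.

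Let $\vartheta_a$ be the unit vector along $A^{-\mathsf T}\theta_a$, or zero if $\theta_a=0$. The first property is immediate. The second follows from $|\langle\vartheta_a,\varphi(b)\rangle|\ge\langle\vartheta_a,\varphi(b)\rangle^2$. ∎

*Proof of Lemma 4.* On $[0,1)$, the function $\kappa$ is increasing and $\kappa(t)\le4t$. Hence $h$ maps $(0,1/2]$ onto $(0,\delta]$, and $\delta=\kappa^{-1}(8\lambda/9)\ge2\lambda/9$.

For $|\phi|<\pi$ we have $\kappa(e^{i\phi})=1/\cos^2(\phi/2)$. So whenever $\cos^2(\phi/2)>\lambda$, we have $h(e^{i\phi})\in[\kappa^{-1}(\lambda),1)\subseteq[\delta,1)$. The remaining angles have probability $\frac2\pi\arcsin\sqrt\lambda\le\sqrt\lambda$. This proves (4).

The function $G=g\circ h$ is holomorphic in the disc and continuous on its closure, with $G(0)=g(0)$. Jensen's inequality for such functions gives $\mathbb E\log|G(\zeta)|\ge\log|G(0)|$. If $g$ has a root in $(0,\delta]$, then $G(t)=0$ for some $t\in(0,1/2]$. Apply the same inequality to $G(\zeta)(1-t\zeta)/(\zeta-t)$. This function has the same modulus as $G$ on the circle, and modulus at least $2|G(0)|$ at the origin. ∎

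## Appendix B: Proof of Theorem 2

By (2), every sample of $\mathcal D_a$ is $8K$-certified by $w_a$. Part 1 therefore follows from Lemma 1.

For part 2, we may assume $r\le2^m$, since otherwise the bound is negative. Fix $\psi$ and an arbitrary vector $\theta_a$ for each key. We use the notion of a good profile from Appendix A, now with
$$\eta=\tfrac13(\delta/3)^m.$$
Then $\eta\le1/m$, and (4) gives $\log(1/\eta)=O(m\log m)$.

Let $a$ be uniform and independent of $\xi_1,\dots,\xi_m$, which are not conditioned unless we say so. For $0\le j<m$, let $G_j$ be the event that $R_j$ holds and both $\sigma_j$ and $\sigma_j'$ are good for $a$. Put $J=\sum_{j<m}\mathbf 1[G_j]$. We need two lemmas, which we prove after the theorem.

**Lemma 5.** *Let $c_0$ be large enough, and let $k$ be as in Theorem 2. Suppose that a profile $\rho$ of depth $j$ is not good for $a$. Draw $b\sim\pi_{a,\rho}$ conditioned on $N_j>8K$. With probability at least $1-3/m$, some $x'\in\mathcal B_0(x_j(a,b),k)$ has $\mathcal C^\psi_{\theta_a}(x')\ne(-1)^j$.*

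**Lemma 6.** *We have $\mathbb E J\le\log_2(5rm)$.*

*Proof of Theorem 2, part 2.* On $R_m$, at least $m-J$ of the $2m$ listed profiles are not good. Using Lemma 5 and $\mathbb P(R_m)\ge1/2$, we get
$$\mathbb E_a\,\mathcal L_{\mathcal D_a}(\mathcal C^\psi_{\theta_a},k)\ge\Big(1-\frac3m\Big)\,\mathbb E\Big[\frac{m-J}{2m}\,\Big|\,R_m\Big]\ge\frac12-\frac{\mathbb EJ+3/2}{m}.$$
Now apply Lemma 6 and $\log_25+3/2<4$. The vectors $\theta_a$ were arbitrary, so the bound holds for the infimum. ∎

*Proof of Lemma 5.* We first work under the unconditioned product distribution $\pi_{a,\rho}$. The words $b'$ for which $x(b')$ does not receive the label $(-1)^j$ have probability greater than $\eta$. Let $\Delta(b)$ be the Hamming distance from $b$ to this set, and put $t=\sqrt{(n/2)\log(1/\eta)}$. The bounded differences inequality gives
$$\eta<\mathbb P(\Delta=0)\le\exp\big(-2(\mathbb E\Delta)^2/n\big).$$
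So $\mathbb E\Delta\le t$, and a second application gives $\mathbb P(\Delta>2t)\le\eta\le1/m$.

By (5) and Markov's inequality, we also have
$$\mathbb P(N_{>j}>mn/q)\le1/m,\qquad\mathbb P(N_j\le8K)\le e^{-2K}\le1/m.$$
With probability at least $1-3/m$, none of these three events occurs. Conditioning on $N_j>8K$ can only increase this probability.

When none occurs, the adversary restores the $N_{>j}$ erased coordinates and then changes $\Delta(b)$ symbols to reach a misclassified word. Each symbol costs two coordinates. Since $n=72Km^5$ and $q\ge d/(3n)$, the total cost is at most
$$4t+mn/q=O\big(m^4\sqrt K+m^{11}K^2/d\big).\qquad∎$$

*Proof of Lemma 6.* We first introduce a correction that makes the signs in (6) strict. Let $\beta=3/\delta\ge3$ and
$$L(z)=1+\sum_{j=1}^m(-\beta)^jz_j.$$
For a profile $\rho$ of depth $j\ge1$, we have $(-1)^jL(\rho)\ge3\beta^{j-1}-\sum_{i<j}\beta^i\ge1$. Also $L(0)=1$. If all $|z_j|\le1$, then $|2\eta L(z)|\le3\eta\beta^m=1$.

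*Step 1: one polynomial for each starting level.* Fix $0\le i<m$, and write $a_{\le i}$ and $a_{>i}$ for the parts of the key up to and above level $i$. On $R_i$, the distribution $\pi_{a,\sigma_i}$ depends only on $a_{\le i}$ and $\xi_1,\dots,\xi_i$. Its atoms are positive and at most $q^{-s}<1/r$. Apply Lemma 3 to this distribution, and set
$$F_i(z)=\langle\vartheta_a,T_z\varphi(a)\rangle+2\eta L(z).$$
Outside $R_i$, set $F_i=0$. The polynomial $F_i$ is determined by $a$ and $\xi_1,\dots,\xi_i$.

We claim that $\mathbb E|F_i(\sigma_m)|\le2$. Condition on $a_{\le i}$ and on all of $\xi_1,\dots,\xi_m$, with $R_i$ holding. This fixes $\varphi$ and leaves $a_{>i}$ uniform. In the sum defining $T_{\sigma_m}\varphi(a)$, first sum over the symbols in levels up to $i$. This is an average under a probability distribution, so it produces a function of the remaining symbols with norm at most $1$. That function does not depend on $a_{>i}$. Lemma 2, applied to the remaining levels, gives $\mathbb E_{a_{>i}}\|T_{\sigma_m}\varphi(a)\|_2\le1$. This proves the claim. Consequently,
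$$Y:=\sum_{i<m}|F_i(\sigma_m)|\quad\text{satisfies}\quad\mathbb EY\le2m.\tag{8}$$

*Step 2: growth after the first good pair.* Let $A_i$ be the event that $i$ is the least index for which $G_i$ holds. This event is determined by $a,\xi_1,\dots,\xi_i$. Fix values of these variables in $A_i$, and let $\mathbb E'$ denote expectation over the remaining $\xi_j$. The second case of (6) gives
$$(-1)^iF_i(\sigma_i)\ge\frac1{2r}-2\eta+2\eta=\frac1{2r}.$$

For $i\le j<m$, condition further on $\xi_{i+1},\dots,\xi_j$, and consider $g(t)=F_i(\sigma_j+te_{j+1})$. If $G_j$ holds, then $g$ has real coefficients, and the first case of (6) gives
$$(-1)^jg(0)\ge\eta,\qquad(-1)^{j+1}g(\delta)\ge\eta.$$
So $g$ has a root in $(0,\delta)$ in this case. Whether or not $G_j$ holds, Lemma 4 now yields
$$\mathbb E'\big[\log|F_i(\sigma_{j+1})|\ \big|\ \xi_{i+1},\dots,\xi_j\big]\ge\log|F_i(\sigma_j)|+(\log2)\,\mathbf 1[G_j].$$
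The fixed polynomial $F_i$ is bounded on the unit polydisc, and the initial logarithm is finite. By induction all these logarithms are integrable. Summing over $j$ gives
$$(\log2)\,\mathbb E'J\le\log(2r)+\mathbb E'\log|F_i(\sigma_m)|\le\log(2r)+\mathbb E'\log(1+Y).$$

The events $A_i$ are disjoint, $J=0$ outside their union, and $\log(2r)+\log(1+Y)\ge0$. Using concavity of the logarithm and (8), we conclude that
$$(\log2)\,\mathbb EJ\le\log(2r)+\log(1+2m)\le\log(5rm).\qquad∎$$

## Appendix C: Proof of Theorem 3

*Proof of the lower bound.* Here we use a single level with $q=4$ and $n=\lfloor d/4\rfloor$ positions, and we omit level $0$. We take $c$ small enough that $\lambda:=90\Gamma/n\le1/400$.

Let $\psi$ be a front end of dimension $r$ satisfying (1), and let $\theta_a$ correspond to the binary weight vector $x(a)$. The matrix
$$M(a,b)=\langle\theta_a,\psi(x(b))\rangle$$
has rank at most $r$. Let $N=N(a,b)$ be the number of matches. Taking $x=x'$ in (1) gives $|M-N|\le\Gamma$, so $|M|\le2n$. If $N\le k$, we may instead obtain $x$ by erasing all the matches from $x'=x(b)$. Then the right side of (1) is zero, and so $M(a,b)=0$.

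For $z=(4t-1)/3$, formula (3) becomes $\pi_{a,z}(b)=t^N((1-t)/3)^{n-N}$. Define
$$g(t)=\mathbb E_a\sum_b\pi_{a,z}(b)M(a,b).$$
This polynomial is divisible by $t^{k+1}$. For $t\in[0,1]$, the number of matches has distribution $\operatorname{Bin}(n,t)$, so $|g(t)-nt|\le\Gamma$. For complex $|t|\le1/2$ we have $|z|\le1$. Writing $\|\cdot\|_*$ and $\|\cdot\|_F$ for the trace and Frobenius norms, Lemma 2 gives
$$|g(t)|=4^{-n}|\operatorname{tr}(T_zM^{\mathsf T})|\le4^{-n}\|M\|_*\le4^{-n}\sqrt r\,\|M\|_F\le2n\sqrt r.$$

The polynomial $G(t)=g(t)/(nt)$ is divisible by $t^k$. By the maximum principle, $|G|\le4\sqrt r$ on $|t|\le1/2$. By (4), $\delta/2\ge10\Gamma/n$, so $|G-1|\le0.1$ on $[\delta/2,1/2]$.

Now consider $Q(\zeta)=G(h(\zeta)/2)/\zeta^k$, which is holomorphic in the disc and continuous on its closure. We have $|Q(1/2)|\ge0.9\cdot2^k$. On the unit circle, $|Q|\le4\sqrt r$ everywhere, and $|Q|\le1.1$ outside a set of probability at most $\sqrt\lambda$. The function $\log|Q|$ is subharmonic, and the Poisson kernel at $1/2$ is at most $3$. Therefore
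$$k\log2+\log0.9\le\log1.1+3\sqrt\lambda\,\log(4\sqrt r).$$
This gives $\log(4\sqrt r)\ge k/(7\sqrt\lambda)$. Since $k/(7\sqrt\lambda)\ge20/7>\log16$, we obtain
$$\log r\ge\frac k{7\sqrt\lambda}=\Omega\big(k\sqrt{d/\Gamma}\big).\qquad∎$$

*Proof of the upper bound.* Let $U$ be the square of the Chebyshev polynomial of degree $D$, rescaled from $[-1,1]$ to $[\Gamma/2,d]$. Then $0\le U\le1$ on that interval, and $U$ is decreasing on $[0,\Gamma/2]$. The standard growth bound for Chebyshev polynomials gives
$$U(t)\ge\tfrac14\big(1+\sqrt{\Gamma/d}\big)^{2D}\qquad\text{for }0\le t\le\Gamma/4.$$
So some $D=O(\sqrt{d/\Gamma}\log d)$ ensures $U(j)\ge d^2$ for all $j\in[k]$. Define
$$p(N)=N\prod_{j=1}^k\Big(1-\frac{U(N)}{U(j)}\Big).$$

This polynomial vanishes at $0,1,\dots,k$. For $k<N\le\Gamma/2$, every factor in the product lies in $[0,1]$. For $\Gamma/2<N\le d$, we have $|p(N)-N|\le Nk/d^2\le1$. Thus $|p(N)-N|\le\Gamma/2$ for all integers $0\le N\le d$.

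Let $w,x,x'$ be binary with $\|x-x'\|_0\le k$. If $w\odot x=0$, then $\langle w,x'\rangle\le k$ and $p(\langle w,x'\rangle)=0$. Otherwise $\|w\odot x\|_\infty=1$, and
$$|p(\langle w,x'\rangle)-\langle w,x\rangle|\le\Gamma/2+k\le\Gamma.$$
So $p(\langle w,x'\rangle)$ satisfies (1). It is a linear combination of the monomials in $x'$ of degree at most $2Dk+1$. Taking these monomials as the front end gives
$$r_{\rm val}(d,k,\Gamma)\le(d+1)^{2Dk+1}=\exp\big(O(k\sqrt{d/\Gamma}\,\log^2d)\big).\qquad∎$$
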